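# Gossip Consensus under Vector Quantization: Worst-Case Convergence Time and a Dichotomy for Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper treats the quantized gossip algorithm studied by Lavaei and Murray when the agents hold vectors and transmit only the nearest word of a finite codebook, with ties broken lexicographically. Let $\nu$ be the number of agents, $\Phi$ the largest hitting time of the weighted graph, and $\lambda_2$ its algebraic connectivity. For every codebook, every step size $\varepsilon\le 1/2$ and every bounded set of initial values, a steady state is reached in expected time $O(\nu\Phi)$, with a constant independent of the graph. If $\varepsilon<1/2$, each agent then holds a codeword nearest to the average up to the factor $(1+2\varepsilon)/(1-2\varepsilon)$. The time bound is sharp: for each step size, one codebook of six points in the plane has worst-case time at least $\nu\Phi/4$ on every weighted graph. A dichotomy is also proved. Products of scalar quantizers need time $O(\Phi\log\nu)$, whereas every other codebook needs at least $\nu/(24\lambda_2)$ from suitable initial states once the step size is small enough. On a path, these orders are $\nu^3\log\nu$ and $\nu^4$. Consequences for the design of the edge probabilities are derived.

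## I. INTRODUCTION

In a gossip algorithm, randomly chosen pairs of neighbors average their values. With exact communication, the speed is governed by the second eigenvalue $\lambda_2$ of the weighted Laplacian, which can be optimized by a semidefinite program [1]. The work [2] introduces quantized consensus for integer states, and [3], [4] bound its convergence time by means of random walks. The paper [5] lets the agents keep real states and quantize only their messages, through an update that preserves the average and needs no further memory.

Lavaei and Murray [6] prove that this update converges for arbitrary scalar quantizers. In [7], the starting point of the present work, they show for the uniform quantizer that the worst-case expected time lies between $\Phi$ and a multiple of $\nu\Phi$. Here $\nu$ is the number of agents and $\Phi$ is the largest hitting time. They also propose a semidefinite program for the edge probabilities.

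These analyses rely on the ordering of the real line, but the data of a network are often vectors. Coding a vector as a whole generally gives less distortion per bit than coding its entries [8], and some rules, such as announcing the leading candidate of a vote, do not act entrywise at all. General compressors are handled in [9] by a synchronous method that stores estimates of the neighbors' states. Special automata for voting are designed in [10]. To my knowledge, the published convergence results for the update of [5]–[7] do not cover general vector quantizers.

This paper considers every finite nearest-neighbor quantizer in every dimension. The step size $\varepsilon\le1/2$ and a bounded set of initial values are fixed, and constants may depend on these and on the codebook, but not on the graph. The lower bounds require the set of initial values to be large enough. The following results are obtained.

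- The algorithm always reaches a steady state, in expected time $O(\nu\Phi)$ (Theorem 1).
- A product of scalar quantizers needs only $O(\Phi\log\nu)$ updates (Theorem 2). For small $\varepsilon$, *every other* quantizer needs $\nu/(24\lambda_2)$ updates in the worst case (Theorem 3). On a path, products are thus the only quantizers that avoid the extra factor $\nu$.
- For each $\varepsilon$, a single planar quantizer has worst-case time $\Theta(\nu\Phi)$ on *every* weighted graph (Theorem 4). For this quantizer, the program of [7] is optimal up to a constant factor.
- For $\varepsilon<1/4$, the mean distortion approaches a nearly optimal level on the time scale $1/(\varepsilon\lambda_2)$, with constants free of the dimension and the size of the codebook (Theorem 5).

Some of the tools have antecedents. The Lyapunov function used here is related to the convexity arguments for automata networks in [11]. The induction in Lemma 4 is reminiscent of the perceptron cycling theorem [12]. Lemma 1 collects standard facts [13], and Lemma 2 uses Maz'ya's truncation argument [14]. Bounds of the form "hitting time multiplied by a logarithm", as in Theorem 2, appear in [3], [4] for the algorithm of [2].

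Section II states the problem. Section III contains the main results, Section IV works out an example, and Section V lists what remains open.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Take a connected graph on the vertices $1,\dots,\nu$, with $\nu\ge3$, whose edge weights $p_{ij}=p_{ji}$ add up to 1. Let $P$ be its weighted Laplacian, $\lambda_2$ the smallest positive eigenvalue of $P$, and $G$ the pseudoinverse of $P$. Deleting from $P$ the rows and columns indexed by $S$ gives the matrix $P_{\sim S}$.

A *codebook* is a finite nonempty set $\mathcal C\subset\mathbb R^d$. Let $\mathcal N(x)$ be the set of codewords nearest to $x$ in the Euclidean norm, and let $q(x)$ be the lexicographically smallest of them. Fix $\varepsilon\in(0,1/2]$ and a bounded set $\mathcal B\subset\mathbb R^d$.

*Algorithm 1:*

*Step 1:* Start from $x_1[0],\dots,x_\nu[0]\in\mathcal B$.

*Step 2:* At time $k$, draw the edge $\{i,j\}$ with probability $p_{ij}$, independently of the past.

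*Step 3:* Set
$$x_i[k+1]=x_i[k]+\varepsilon\big(q(x_j[k])-q(x_i[k])\big),\tag{1}$$
and likewise with $i$ and $j$ exchanged. Leave the other states as they are, and repeat from Step 2.

The average $x_{\rm ave}$ of the states is preserved. Its distance to $\mathcal C$ is denoted by $\rho$. Translating the codebook and the states together has no effect, so the origin may be placed wherever convenient.

*Definition 1:* Write $x_i=z_i+\varepsilon q_i$, where $q_i=q(x_i)$. Vertex $i$ is said to have the *residue* $z_i$ and to hold a *token* of value $q_i$. It *accepts* a codeword $c$ if $q(z_i+\varepsilon c)=c$, and *rejects* $c$ otherwise.

A vertex always accepts the token it holds. In the update (1), the two vertices swap their tokens. If a vertex accepts the arriving value $c$, neither the token nor the residue changes. Otherwise it performs a *conversion*:
$$c\ \mapsto\ c'=q(z+\varepsilon c),\qquad z\ \mapsto\ z'=z+\varepsilon(c-c').\tag{2}$$
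Any assignment of residues and tokens in which each vertex accepts its own token defines a state.

*Definition 2:* A state is *steady* if every vertex accepts every token in the network. Let $k_1$ be the first time at which the state is steady, and let $t_c$ be the supremum of $\mathbb E\{k_1\}$ over all initial states in $\mathcal B^\nu$.

After time $k_1$, the tokens are merely permuted. For rounding to integers, a state is steady exactly when all values lie in one quantization cell or in one interval $(r+0.5-\varepsilon,\,r+0.5+\varepsilon]$, $r\in\mathbb Z$. These are the terminal configurations of [7], so $t_c$ extends the convergence time defined there.

*Definition 3:* The codebook is a *product* if, in some orthonormal coordinates, it is a Cartesian product of finite subsets of $\mathbb R$.

Whatever its value, each token performs a random walk with transition matrix $I-P$. Let $H(i,j)$ be the expected time for this walk to go from $i$ to $j$, and put
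$$\Phi=\max_{i,j}H(i,j),\qquad \Lambda=\max_j\frac1{\lambda_{\min}(P_{\sim j})}.$$
The expected times to hit a set $S$ form the vector $P_{\sim S}^{-1}\mathbf 1$. Hence $\Phi=\max_j|P_{\sim j}^{-1}|_\infty$, which is the quantity of [7, Theorem 3].

*Lemma 1:* The following hold.

i) Some vertex $v$ satisfies $\sum_iH(i,v)\ge\nu\Phi/2$. Moreover, $\Lambda\le\Phi\le2\Lambda$.

ii) From any vertex, the expected time to hit a nonempty set $S$ is at most $\lceil\lambda_2^{-1}\ln\nu\rceil+2\nu/(|S|\lambda_2)$.

*Proof:* i) Since $PG=I-\mathbf 1\mathbf 1^T/\nu$, one has $H(i,j)=\nu(G_{jj}-G_{ij})$. Let $v$ maximize $G_{vv}$. As $G$ is positive semidefinite, $\Phi\le2\nu G_{vv}$, while $\sum_iH(i,v)=\nu^2G_{vv}$. The latter sum equals $\mathbf 1^TP_{\sim v}^{-1}\mathbf 1\le\nu\Lambda$, so $\Phi\le2\Lambda$. Finally, $\Lambda\le\Phi$ because the spectral radius is at most the infinity norm.

ii) The trace of $P$ is 2 and $\nu\ge3$, so its positive eigenvalues lie in $[\lambda_2,2-\lambda_2]$. After $\lceil\lambda_2^{-1}\ln\nu\rceil$ steps, the walk is therefore at each vertex with probability at most $2/\nu$. The remaining expected time is at most $(2/\nu)\mathbf 1^TP_{\sim S}^{-1}\mathbf 1\le2/\lambda_{\min}(P_{\sim S})$. If $f$ vanishes on $S$, the Cauchy–Schwarz inequality gives
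$$f^TPf\ge\lambda_2\big(|f|^2-(\mathbf 1^Tf)^2/\nu\big)\ge\lambda_2|S|\,|f|^2/\nu .$$
Thus $\lambda_{\min}(P_{\sim S})\ge\lambda_2|S|/\nu$. ∎

A *passage* from $B$ to $A$ is a piece of a walk that starts in $B$, ends in $A$, and avoids both sets in between.

*Lemma 2:* There are disjoint vertex sets with $1\le|A|\le|B|$ such that a token started at a uniformly random vertex needs expected time at least $\nu/(24\lambda_2)$ to complete $|A|$ passages from $B$ to $A$.

*Proof:* Take an eigenvector for $\lambda_2$ with at most $\nu/2$ positive entries, and let $f$ be its positive part. Then $f\neq0$ and $f^TPf\le\lambda_2|f|^2$. Put $B=\{f=0\}$. For $n\in\mathbb Z$, put
$$A_n=\{f\ge2^n\},\qquad f_n=\min\{1,(2^{1-n}f-1)_+\}.$$
Along any edge, the increments of the functions $2^{n-1}f_n$ have a common sign and add up to the increment of $f$. Therefore
$$\sum_n4^{n-1}f_n^TPf_n\le f^TPf\le\lambda_2|f|^2\le3\lambda_2\sum_n4^n|A_n|.$$
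Hence some nonempty $A=A_n$ has $f_n^TPf_n\le12\lambda_2|A|$.

Let $h_i$ be the probability of hitting $A$ before $B$ from $i$. The vector $h$ minimizes the quadratic form of $P$ among vectors equal to 1 on $A$ and 0 on $B$. Consequently,
$$\kappa:=\sum_{i\in B}\sum_jp_{ij}h_j=h^TPh\le12\lambda_2|A|.$$
The uniform distribution is stationary, so a passage begins at any given time with probability $\kappa/\nu$. By Markov's inequality, $|A|$ passages are completed by time $t$ with probability at most $12\lambda_2t/\nu$. Integrating the complementary probability over $0\le t\le\nu/(12\lambda_2)$ gives the claim. ∎

## III. CONVERGENCE TIME

It will first be shown that the number of conversions is $O(\nu)$, however the edges are chosen. When a vertex receives the value $c$ and moves to the state $x'=z+\varepsilon c$, define its *gain* as
$$g=|x'-c|^2-|x'-q(x')|^2\ge0 .$$
Define also
$$\psi(x)=(1-\varepsilon)|x|^2+\varepsilon|x-q(x)|^2,$$
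and let $D$ be the diameter of $\mathcal B\cup\mathcal C$.

*Lemma 3:* When vertex $i$ receives the token of vertex $j$,
$$\psi(x_i')-\psi(x_i)=\varepsilon(1-\varepsilon)\big(|q_j|^2-|q_i|^2\big)-\varepsilon g.\tag{3}$$
In a conversion (2),
$$|z'|^2-|z|^2=\varepsilon(1-\varepsilon)\big(|c|^2-|c'|^2\big)-\varepsilon g.\tag{4}$$
Along any sequence of edges, the sum of all gains is at most $\nu D^2/\varepsilon$.

*Proof:* For all vectors $x$ and $c$,
$$(1-\varepsilon)|x|^2+\varepsilon|x-c|^2=|x-\varepsilon c|^2+\varepsilon(1-\varepsilon)|c|^2 .$$
Apply this identity to $x'$, once with the received codeword and once with $q(x')$. Subtraction gives (4), and applying the identity also to $x_i$ and $q_i$ gives (3).

In (3), the first terms on the right cancel between the two ends of the edge. Thus the nonnegative quantity $\sum_i\psi(x_i)$ decreases by $\varepsilon$ times the gains. With the origin at a codeword, its initial value is at most $\nu D^2$. ∎

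This does not yet bound the number of conversions, because a gain can be arbitrarily small and the reachable states need not lie on a lattice. The next lemma shows that small gains cannot persist. A *run* is a sequence of consecutive conversions of one vertex.

*Lemma 4:* There exist $N$ and $\eta>0$, depending only on $\mathcal C$ and $\varepsilon$, such that every run of length $N$ contains a gain of at least $\eta$.

*Proof:* Call $(c,c')$ the *type* of the conversion (2), and $c-c'$ its *direction*. Let the $j$th conversion of a run have type $(c_j,c_j')$, direction $u_j$, gain $g_j$ and initial residue $z_j$. Then
$$z_{j+1}=z_j+\varepsilon u_j,\qquad g_j=-2\langle z_j,u_j\rangle+(\text{a function of the type}).\tag{5}$$
Constants $N_r,\eta_r$ that work for runs with at most $r$ types are constructed by induction. The case $r=|\mathcal C|^2$ is the lemma, and the case $r=0$ holds vacuously with $N_0=\eta_0=1$.

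For $r\geq1$, set $n=N_{r-1}$, $L=r^n$ and $N_r=L+n$. Suppose that a run of length $N_r$ has at most $r$ types and all gains below some $\eta\le\eta_{r-1}$. By induction, every block of $n$ consecutive conversions contains $r$ types, and hence all the types of the run.

There are $L+1$ such blocks, so two of them, starting at positions $k<l$, have the same sequence of types. Put $\Delta=z_l-z_k$. By (5), $z_{l+j}-z_{k+j}=\Delta$ for $0\le j<n$. Comparing the gains of the two blocks then gives $|\langle\Delta,u\rangle|<\eta/2$ for every direction $u$ of the run. Since
$$\Delta=\varepsilon(u_k+\dots+u_{l-1}),\qquad l-k\le L,$$
it follows that $|\Delta|^2\le L\eta$. But $\Delta$ belongs to a finite set determined by $\mathcal C$, $\varepsilon$ and $L$. For small enough $\eta$, therefore, $\Delta=0$.

Summing (4) now yields
$$\sum_{j=k}^{l-1}g_j=(1-\varepsilon)\sum_{j=k}^{l-1}\big(|c_j|^2-|c_j'|^2\big).$$
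The left side lies in $[0,L\eta)$, and the right side again belongs to a finite set determined by $\mathcal C$, $\varepsilon$ and $L$. For small enough $\eta$, both sides vanish. Each of these conversions then results from a tie, so each of $u_k,\dots,u_{l-1}$ is lexicographically positive. This contradicts $\Delta=0$. Any sufficiently small $\eta$ thus serves as $\eta_r$. ∎

**Theorem 1:** There is an integer $K$, depending only on $\mathcal C$, $\varepsilon$ and $\mathcal B$, such that no sequence of edges produces more than $K\nu$ conversions. On every weighted graph,
$$t_c\le K\nu\Phi.\tag{6}$$
If $\varepsilon<1/2$, then for all $i$ and all $k\ge k_1$,
$$|q(x_i[k])-x_{\rm ave}|\le\frac{1+2\varepsilon}{1-2\varepsilon}\,\rho.\tag{7}$$

*Proof:* Split the conversions of each vertex into runs of length $N$ and one shorter remainder. Lemmas 3 and 4 bound their total number by $N\nu\big(1+D^2/(\varepsilon\eta)\big)$.

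In a state that is not steady, some vertex rejects some token. A conversion occurs no later than the arrival of that token at that vertex. The conditional expected wait for the next conversion is thus at most $\Phi$, which proves (6).

For (7), put $x_{\rm ave}=0$ and $c^*=q(0)$, and let $\bar q$ be the mean of the tokens. In a steady state, all the points $z_i+\varepsilon q_j$, $i=1,\dots,\nu$, lie in the closed Voronoi cell of $q_j$. This cell is convex, so it contains their mean $\varepsilon(q_j-\bar q)$. Comparing the distances from this point to $q_j$ and to $c^*$ gives
$$|q_j|^2-\rho^2\le2\varepsilon\langle q_j-\bar q,\,q_j-c^*\rangle.\tag{8}$$
Let $s^2$ be the mean of $|q_j-\bar q|^2$. Averaging (8) over $j$ yields $s^2+|\bar q|^2-\rho^2\le2\varepsilon s^2$, whence $|\bar q|\le\rho$. The right side of (8) is therefore at most $2\varepsilon(|q_j|+\rho)^2$, and (7) follows. ∎

In particular, all agents agree on $q(x_{\rm ave})$ unless a second codeword is nearly as close to the average.

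*Remark 1:* The constant $K$ is explicit for integer data. If $\mathcal B,\mathcal C\subset\mathbb Z^d$ and $1/\varepsilon$ is an integer, every positive gain is at least $\varepsilon$. A token undergoes fewer than $|\mathcal C|$ consecutive conversions of zero gain, since each lowers it lexicographically. One may then take $K=|\mathcal C|(1+D^2/\varepsilon^2)$.

### A. A dichotomy among quantizers

**Theorem 2:** If $\mathcal C$ is a product, then on every weighted graph
$$t_c\le10\,|\mathcal C|\,(2K+3)\,\Phi\log_2\nu .$$

*Proof:* Divide time into *rounds*, each ending as soon as every token has visited every vertex during it. A given token misses a given vertex for $s\lfloor2\Phi\rfloor$ steps with probability at most $2^{-s}$. A round thus has conditional expected length at most
$$2\Phi\sum_{s\ge0}\min\{1,\nu^22^{-s}\}\le10\,\Phi\log_2\nu .$$
It remains to prove that $|\mathcal C|(2K+3)$ rounds suffice.

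Orient the axes of the product in lexicographically positive directions. Then $q$ acts on each coordinate separately, with ties rounded down, and a state is steady when each coordinate is. Consider one coordinate, with levels $c_1<\dots<c_m$. A vertex accepts $c_l$ exactly when $\alpha_l<z\le\beta_l$, where $\alpha_1=-\infty$, $\beta_m=+\infty$, and otherwise
$$\alpha_l=\tfrac12c_{l-1}+(\tfrac12-\varepsilon)c_l,\qquad\beta_l=(\tfrac12-\varepsilon)c_l+\tfrac12c_{l+1}.$$
Both sequences increase, and $\beta_{l-1}\le(1-\varepsilon)c_l\le\alpha_{l+1}$.

Let $c_a$ and $c_b$ be the smallest and largest token values. All residues lie in $(\alpha_a,\beta_b]$, so $a$ cannot decrease and $b$ cannot increase. If $a=b$, the state is steady. While $a<b$ stay fixed, two facts hold.

- A vertex with $z\le\beta_{b-1}$ never converts a token into $c_b$. As it accepts its own token after each conversion, it retains the property $z\le\beta_{b-1}$.
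- Likewise, a vertex with $z>\alpha_{a+1}$ never converts a token into $c_a$, and it retains this property.

Suppose that $a<b$ stay fixed for $2K+3$ rounds. By Theorem 1, some token passes one of the first $K+1$ rounds without a conversion. Its value differs from $c_b$ or from $c_a$. The two cases are symmetric, so assume the first.

Every vertex has accepted this token, and hence satisfies $z\le\beta_{b-1}$ from then on. A token of value $c_b$ present at the end must therefore have kept that value during the last $K+2$ rounds. In the first of these rounds it visits every vertex, after which all residues also exceed $\alpha_{a+1}$. If $b=a+1$, the state is now steady.

If $b\ge a+2$, one token keeps the value $c_a$ and another keeps $c_b$ throughout the last $K+1$ rounds. No residue accepts both, because $\beta_a\le\alpha_b$. Every vertex must then convert in each of these rounds, contrary to Theorem 1.

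Thus, within any $2K+3$ rounds, the coordinate becomes steady or $b-a$ decreases. Since $b-a<|\mathcal C|$, the claim follows. ∎

The converse rests on a geometric feature shared by all other codebooks.

*Lemma 5:* If $\mathcal C$ is not a product, there exist a point $w$ and distinct $a,b,o\in\mathcal N(w)$ such that $a,b$ is a closest pair of $\mathcal N(w)$ and neither of the points $o\pm(a-b)$ belongs to $\mathcal N(w)$.

*Proof:* Assume that no such points exist. It is first shown, by induction on its size, that every $\mathcal N(w)$ is the vertex set of a rectangular box. This is clear for a single point.

Otherwise, let $a,b$ be a closest pair and $u=a-b$. By assumption, each point of $\mathcal N(w)$ belongs to a pair $\{c,c+u\}\subset\mathcal N(w)$. The two points of such a pair are equidistant from $w$, so $\langle c-w,u\rangle=-|u|^2/2$. Hence $\mathcal N(w)=F\cup(F+u)$, where $F$ lies in a hyperplane orthogonal to $u$. Moreover, $F=\mathcal N(w-tu)$ for small $t>0$. By induction $F$ is a box, and so is $\mathcal N(w)$.

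Restricting to its affine hull, one may suppose that $\mathcal C$ affinely spans $\mathbb R^d$. The convex hulls of the sets $\mathcal N(w)$ are the faces of a polytopal subdivision of the convex hull of $\mathcal C$, namely the Delaunay subdivision [15]. Two $d$-dimensional boxes with a common facet have the same axis directions. By convexity, any two $d$-dimensional cells are joined by a chain of cells with common facets. All edges of the subdivision are therefore parallel to the axes of one orthonormal basis.

Each Voronoi facet is orthogonal to the Delaunay edge joining its two codewords. Hence, along almost every line parallel to the $l$th axis, only the $l$th coordinate of $q$ changes. It follows that each coordinate of $q(x)$ is almost everywhere a function of the same coordinate of $x$. The values taken by $q$ on sets of positive measure then form a Cartesian product. These values are exactly the codewords, so $\mathcal C$ is a product. ∎

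**Theorem 3:** Suppose that $\mathcal C$ is not a product. There exist a point $w$ and $\varepsilon_0>0$, depending only on $\mathcal C$, with the following property. If $\varepsilon\le\varepsilon_0$ and $\mathcal B$ contains the unit ball around $w$, then on every weighted graph
$$t_c\ge\frac{\nu}{24\,\lambda_2}.\tag{9}$$

*Proof:* Take $w,a,b,o$ from Lemma 5, and put $w=0$ and $u=a-b$. Only the states $\varepsilon(c+su)$ with $c\in\{a,b,o\}$ and $|s|\le1$ will occur. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, these states lie in the unit ball and all their nearest codewords belong to $\mathcal N(0)$. The points of $\mathcal N(0)$ have equal norms, so those nearest to $\varepsilon(c+su)$ are also those nearest to $c+su$.

For $|s|\le1/2$ and $c'\in\mathcal N(0)\setminus\{c\}$,
$$|c+su-c'|^2-|su|^2\ \ge\ |c-c'|\big(|c-c'|-|u|\big)\ \ge\ 0 .$$
The left side can vanish only if $c'=c\pm u$. This is impossible for $c=o$. For $c\in\{a,b\}$ it forces $c'\in\{a,b\}$, because a line meets a sphere in at most two points.

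By continuity, there is $\gamma\in(0,1/2)$ such that a vertex with residue $\varepsilon su$, $|s|\le\frac12+\gamma$, accepts $o$ and maps $\{a,b\}$ into itself. Comparing the distances to $a$ and $b$ gives three cases.

- If $|s|<\frac12$, the vertex accepts $a$, $b$ and $o$. Call it *inert*.
- If $s=\frac12+\gamma$, it accepts $a$ and $o$. It converts $b$ into $a$ and thereby becomes inert.
- If $s=-\frac12-\gamma$, it accepts $b$ and $o$. It converts $a$ into $b$ and thereby becomes inert.

With $A,B$ from Lemma 2, assign $s=\frac12+\gamma$ on $A$, $s=-\frac12-\gamma$ on $B$, and $s=0$ elsewhere. Give all tokens the value $o$, except one at a uniformly random vertex. This token starts with the value $b$ if that vertex is in $B$, and with $a$ otherwise.

Only the exceptional token is ever converted, and its conversions alternate between $A$ and $B$. If its final value is $b$, every vertex of $A$ has converted it. If its final value is $a$, every vertex of $B$ has converted it, each time followed by a conversion in $A$. In both cases at least $|A|$ conversions take place in $A$, and each requires a new passage from $B$ to $A$. Lemma 2 gives (9) on average over the starting vertex, and hence for some starting vertex. ∎

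The *plurality quantizer* has as its codebook the unit vectors $e_1,\dots,e_d$, so it reports the position of the largest entry. It shows that (9) cannot be improved in general by more than a logarithm.

*Proposition 1:* For the plurality quantizer with $d\ge3$, any $\varepsilon\in(0,1/2]$ and $\mathcal B\supseteq[-1,1]^d$,
$$\frac{\nu}{24\lambda_2}\le t_c\le K'\,\frac{\nu\log\nu}{\lambda_2},$$
where $K'$ is independent of the graph.

*Proof:* Here $\mathcal N(0)=\mathcal C$, so the preceding proof applies for every $\varepsilon$ with $(a,b,o)=(e_1,e_2,e_3)$. Its states lie in $[-1,1]^d$.

For the upper bound, note that the differences between the entries of a state stay in fixed cosets of $\varepsilon\mathbb Z$. Adding a small positive multiple of $(1,2,\dots,d)$ to all initial states therefore removes every tie without changing any token.

Let $M(z)$ be the largest entry of $z$, and let $n_l(z)$ count the integers $s\ge1$ for which the $l$th entry of $z$ is less than $M(z)-s\varepsilon$. A vertex rejects $e_l$ exactly when $n_l\ge1$. A conversion of $e_l$ into $e_m$ does not increase $M$. It lowers $n_l$, leaves $n_m=0$, and increases no other count. All counts are thus nonincreasing, and they are bounded by an integer $K_0$ depending only on $\mathcal B$ and $\varepsilon$.

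In a state that is not steady, choose a token of value $e_l$ with $J:=\sum_in_l(z_i)\ge1$. At least $J/K_0$ vertices reject it, and the sum $J$ decreases no later than the time at which the token hits this set. Once it has decreased, choose again. Each pair $(l,J)$ is used at most once, so Lemma 1 yields
$$t_c\le d\sum_{J=1}^{K_0\nu}\Big(\Big\lceil\frac{\ln\nu}{\lambda_2}\Big\rceil+\frac{2\nu K_0}{J\lambda_2}\Big).$$
Since $\lambda_2\le1$, this has the stated order. ∎

### B. A quantizer that is slowest on every graph

Let $u_0,u_1,u_2$ be unit vectors in the plane with sum zero, and let $u_l^\perp$ be $u_l$ rotated counterclockwise by a right angle. Define $\mathcal C_6$ to consist of the six points
$$c_l^\pm=3u_l^\perp+\Big(\frac{\varepsilon}{10(1-\varepsilon)}\pm\frac12\Big)u_l,\qquad l=0,1,2 .$$

*Lemma 6:* For the codebook $\mathcal C_6$, let a vertex have the residue $\varepsilon y$ with $|y|\le1$. Assume that none of the numbers $y_l=\langle y,u_l\rangle$ equals $-0.4$ or $0.6$. Its conversions are then exactly the following:

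- $c_l^+\mapsto c_l^-$ and $y\mapsto y+u_l$, if $y_l<-0.4$;
- $c_l^-\mapsto c_l^+$ and $y\mapsto y-u_l$, if $y_l>0.6$.

*Proof:* Let $c,c'$ be codewords with signs $s,s'\in\{\pm1\}$, and put $x=\varepsilon(y+c)$. One has $(1-\varepsilon)(|c'|^2-|c|^2)=\varepsilon(s'-s)/10$, and therefore
$$\frac{|x-c'|^2-|x-c|^2}{\varepsilon}=\frac{s'-s}{10}+|c'-c|^2-2\langle y,c'-c\rangle.$$
If $c$ and $c'$ have different indices $l$, then $|c'-c|\ge3\sqrt3-1.2>3$, and the right side is positive. For $(c,c')=(c_l^+,c_l^-)$ it equals $0.8+2y_l$. For $(c,c')=(c_l^-,c_l^+)$ it equals $1.2-2y_l$. ∎

**Theorem 4:** For any $\varepsilon\in(0,1/2]$, the codebook $\mathcal C_6$ and $\mathcal B\supseteq[-2,2]^2$, every weighted graph satisfies
$$\frac{\nu\Phi}{4}\le t_c\le K\nu\Phi.\tag{10}$$

*Proof:* Only the lower bound needs an argument. Describe a residue by the triple $(y_0,y_1,y_2)$. Lemma 6 gives the following table.

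| Residue | $(y_0,y_1,y_2)$ | Only conversion | Next residue |
|---|---|---|---|
| $Y_0$ | $(-0.5,\ 0,\ 0.5)$ | $c_0^+\mapsto c_0^-$ | $Y_1$ |
| $Y_1$ | $(0.5,\ -0.5,\ 0)$ | $c_1^+\mapsto c_1^-$ | $Y_2$ |
| $Y_2$ | $(0,\ 0.5,\ -0.5)$ | $c_2^+\mapsto c_2^-$ | $Y_0$ |
| charged | $(0.7,\ -0.35,\ -0.35)$ | $c_0^-\mapsto c_0^+$ | inert |
| inert | $(-0.3,\ 0.15,\ 0.15)$ | none | – |

Take $v$ from Lemma 1 and put $m=\lceil\nu/2\rceil$. Let $F$ consist of the $m$ vertices $i\neq v$ with the largest values of $H(i,v)$.

Give $v$ the residue $Y_0$ and a token of value $c_0^-$, to be called the *courier*. Make the vertices of $F$ charged and the remaining ones inert. Give the other $\nu-1$ tokens the values $c_1^+$ and $c_2^+$, at least $m-1$ of each. Every vertex accepts its own token, and all initial states have norm less than 2.

The courier is converted alternately at a new vertex of $F$ and at $v$. Suppose that $v$ has converted it $j<m$ times. Then the state is not steady, for the following reasons.

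- If the courier has the value $c_0^-$, there remain $m-j$ charged vertices, and they reject it.
- If it has the value $c_0^+$ and the residue of $v$ is $Y_0$, then $v$ rejects it.
- If the residue of $v$ is $Y_l$ with $l\in\{1,2\}$, only $j-1\le m-2$ tokens $c_l^+$ have been converted. Another one remains, and $v$ rejects it.

By time $k_1$, therefore, every $i\in F$ has converted the courier, and the courier has afterwards walked from $i$ to $v$. These walks occupy disjoint time intervals, and each begins at a stopping time. The strong Markov property gives
$$\mathbb E\{k_1\}\ge\sum_{i\in F}H(i,v)\ge\frac12\sum_iH(i,v)\ge\frac{\nu\Phi}4 .\qquad∎$$

### C. Accuracy before the steady state

Like the lower bound of [7], Theorems 3 and 4 concern the time at which the system settles. Accuracy in the mean is obtained on the time scale of unquantized gossip. Let $\sigma^2$ be the mean of $|x_i[0]-x_{\rm ave}|^2$.

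**Theorem 5:** If $\varepsilon<1/4$, then for every codebook, every weighted graph and every integer $T\ge1$,
$$\frac1{\nu T}\sum_{k=0}^{T-1}\sum_i\mathbb E\,|q(x_i[k])-x_{\rm ave}|^2\le\frac1{1-4\varepsilon}\Big(\rho^2+\frac{2\sigma^2+\rho^2}{\varepsilon\lambda_2T}\Big).$$

*Proof:* Put $x_{\rm ave}=0$ and $c^*=q(0)$. Let $R_{ij}=G_{ii}+G_{jj}-2G_{ij}$ be the effective resistance, and set
$$\delta_i=\sum_jp_{ij}R_{ij},\qquad f_i=\lambda_2^{-1}-G_{ii}\in[0,\lambda_2^{-1}].$$
Expanding $R_{ij}$ gives $\delta_i=(Pf)_i+2(PG)_{ii}\le(Pf)_i+2$. Consider the nonnegative functions
$$W=\sum_{i,j}G_{ij}\langle x_i,x_j\rangle,\qquad U=\sum_if_i\,\psi(x_i).$$

Since $\sum_ix_i=0$, the conditional expected increment of $W$ in one update is
$$-2\varepsilon\sum_i\langle x_i,q_i-c^*\rangle+\varepsilon^2\sum_{i<j}p_{ij}R_{ij}|q_i-q_j|^2 .$$
The inequality $|x_i-q_i|\le|x_i-c^*|$ means that $2\langle x_i,q_i-c^*\rangle\ge|q_i|^2-\rho^2$. This increment is therefore at most
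$$\varepsilon\nu\rho^2-\varepsilon\sum_i|q_i|^2+2\varepsilon^2\sum_i\delta_i|q_i|^2 .$$

By (3), the expected increment of $U$ is at most $-\varepsilon(1-\varepsilon)\sum_i(Pf)_i|q_i|^2$. Hence the expected increment of $V=W+\frac{2\varepsilon}{1-\varepsilon}U$ is at most
$$\varepsilon\nu\rho^2-\varepsilon(1-4\varepsilon)\sum_i|q_i|^2 .$$
Initially, $W\le\nu\sigma^2/\lambda_2$ and $\sum_i\psi(x_i)\le\nu(\sigma^2+\varepsilon\rho^2)$, so $V\le\nu(2\sigma^2+\rho^2)/\lambda_2$. Summing over $T$ updates and using $V\ge0$ gives the result. ∎

### D. Special graphs

*Corollary 1:* On a path with equal weights, $t_c=O(\nu^3\log\nu)$ for a product codebook. For every other codebook, with $\varepsilon$ and $\mathcal B$ as in Theorem 3, $t_c=\Theta(\nu^4)$, and no choice of weights lowers this order.

*Proof:* For equal weights, $\Phi=\nu(\nu-1)^2/2$ [7], and Theorems 1 and 2 give the upper bounds. For arbitrary weights, the test vector with entries $i-(\nu+1)/2$ shows that $\lambda_2\le12/(\nu^3-\nu)$. Hence (9) yields $t_c\ge\nu^2(\nu^2-1)/288$. ∎

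*Corollary 2:* On a complete graph with equal weights, $t_c=O(\nu^2\log\nu)$ for products and for the plurality quantizer. In the setting of Theorem 4, $t_c=\Theta(\nu^3)$.

*Proof:* Substitute $\Phi=\nu(\nu-1)/2$ and $\lambda_2=2/(\nu-1)$ in Theorem 2, Proposition 1 and Theorem 4. ∎

### E. Optimal edge weights

Fix the available edges and let their weights vary, zero weights being allowed as long as the graph stays connected. Let $P^*$ maximize $\min_j\lambda_{\min}(P_{\sim j})$, which is the program of [7]. Let $P^\circ$ maximize $\lambda_2$, which is the criterion of [1].

*Corollary 3:* In the setting of Theorem 4, $P^*$ minimizes $t_c$ up to the factor $8K$. In the setting of Proposition 1, $P^\circ$ minimizes $t_c$ up to a factor $O(\log\nu)$. The weights $(P^*+P^\circ)/2$ have both guarantees, with a further factor 2.

*Proof:* For any admissible $P$, Lemma 1 gives
$$\Phi(P^*)\le2\Lambda(P^*)\le2\Lambda(P)\le2\Phi(P).$$
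The first claim follows from (10), and the second from Proposition 1. The mean of the two Laplacians dominates half of each in the semidefinite order. Its values of $\Lambda$ and $1/\lambda_2$ are thus at most twice the optimal ones. ∎

## IV. NUMERICAL EXAMPLE

The delay in Theorem 3 can be computed exactly for a vote among three candidates. Take the plurality quantizer with $d=3$ and $\varepsilon=0.5$, on an equally weighted path with $\nu=2m$ vertices. Let
$$x_i[0]=\begin{cases}(0.8,\,-0.3,\,0),&i=1,\\(0.3,\,-0.3,\,0.5),&2\le i\le m,\\(-0.3,\,0.3,\,0.5),&m<i\le2m.\end{cases}$$

All tokens equal $e_3$, except that of the first vertex, which equals $e_1$. Each vertex of the right half converts $e_1$ into $e_2$ once, and each vertex of the left half converts $e_2$ into $e_1$ once. The exceptional token must therefore visit
$$m+1,\ m,\ m+2,\ m-1,\ \dots,\ 2m,\ 1$$
in this order.

Hitting times add along a path, and the two hitting times across one edge sum to $\nu(\nu-1)$. Regrouping the journey into round trips between $m+1-r$ and $m+r$ gives
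$$\mathbb E\{k_1\}=\nu(\nu-1)\sum_{r=1}^m(2r-1)=\frac{\nu^3(\nu-1)}4 .$$
For $\nu=100$, this is $24{,}750{,}000$ updates, while $\Phi=490{,}050$.

## V. CONCLUSIONS

Quantized gossip has been shown to settle for every finite nearest-neighbor quantizer with lexicographic tie-breaking. For a fixed codebook, step size and bounded set of initial values, the time is $O(\nu\Phi)$, and a planar quantizer attains this order on every weighted graph. For small step sizes, the behavior on a path distinguishes products of scalar quantizers from all other codebooks.

Three questions are left open. The constant $K$ obtained here for general real data is very large, and its true size is unknown. Theorem 3 is not established for all step sizes up to $1/2$. Finally, on graphs where $\Phi$ is much larger than $1/\lambda_2$, the position of a general codebook between the orders $\nu/\lambda_2$ and $\nu\Phi$ is not determined.
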